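\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\On}{\mathrm{O}(n)}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Convergence Proof for Decentralized Complete Dictionary
Learning via $\ell^{4}$-Norm Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DMSP algorithm of Lu and Lian learns an orthogonal dictionary from data
spread over a network. Their main theorem states that, near the true dictionary
and with sufficiently accurate consensus, DMSP approaches its centralized
counterpart at a linear rate with high probability. We give a short,
self-contained proof. A trace identity shows that the implication, as stated,
holds for every realization of the data. We then prove the fact that gives it
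content: with high probability, the interval of admissible consensus errors
remains nonempty along the whole trajectory. This takes one inequality for unit
vectors and one variance computation. The argument allows the iterates to depend
on the data, works in a larger neighborhood whose radius is independent of the
dimension, and needs a single finite sample size for all iterations.
\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ictionary} learning looks for a basis in which observed signals
are sparse. When the signals are collected by many devices, it is desirable to
find this basis without moving them to one place. For orthogonal dictionaries,
the \emph{Matching, Stretching, and Projection} (MSP) algorithm of Zhai
\emph{et al.}~\cite{zhai} solves the centralized problem by maximizing an
$\ell^4$-norm. Lu and Lian~\cite{lu} introduced a decentralized version, DMSP,
in which the nodes average their gradients before projecting. This paper
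simplifies the proof of their convergence theorem \cite[Theorem~6]{lu}.

\subsection{Previous Work}

The only earlier proof of this theorem that we know is the original one. It
splits the deviation of DMSP from MSP into a consensus error and a propagated
error, and bounds the latter by Li's inequality for polar factors~\cite{li95}.
We keep this starting point. The remainder of the proof in \cite{lu} uses twelve
lemmas. They include a Gersgorin-type singular value estimate, a Lipschitz bound
for the entrywise cube obtained from Karush--Kuhn--Tucker conditions, and
truncation and concentration estimates built on \cite{zhai}. Two of its steps
also need further justification:
\begin{itemize}
\item The concentration lemmas concern fixed orthogonal matrices, but are
applied to iterates computed from the same data.
\item The iterates are kept in the neighborhood by monotonicity of the
population objective, whereas MSP ascends the empirical objective.
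\end{itemize}
The proof below uses neither step.

Several of our ingredients are known. The formula for the expected gradient is
from \cite{zhai}, and Shen \emph{et al.}~\cite{shen} identified the sparsity
level as the local rate of the population iteration on the sphere.
Lemma~\ref{lem:polar} is Li's inequality. We prove it by adding two quadratic
growth inequalities, which is the usual argument for projections onto proximally
smooth sets~\cite{clarke}; see \cite[Appendix~B]{li23} for such trace
inequalities and \cite{deng} for proximal smoothness in decentralized
optimization. Lemma~\ref{lem:cube} is a variant of \cite[Lemma~12]{lu} with a
different proof. Controlling an iteration through the error of the sample
fourth-moment tensor is standard in tensor methods and independent component
analysis~\cite{anandkumar,auddy}.

\subsection{Our Contributions}

\begin{itemize}
\item We observe that the conclusion of \cite[Theorem~6]{lu} follows
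deterministically from its consensus hypothesis. Probability is needed only to
show that this hypothesis leaves room for a positive consensus error.
\item We show that it does, by proving that near the true dictionary the
normalized gradient is an affine map up to a remainder with a small Lipschitz
constant. This one estimate gives the contraction, the singular value bounds,
and the invariance of the neighborhood. The only probabilistic tool is Markov's
inequality, and no external lemma is invoked.
\item The shorter argument gives more. The admissible radius is of constant
order instead of order $1/n$, the hypothesis on the objective value is dropped,
and the sample size does not grow as the deviation tends to zero.
\end{itemize}

\subsection*{Notations}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or
Frobenius norm and inner product, and $\|\cdot\|_4$ for the entrywise
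$\ell^4$-norm. The entrywise cube is $M^{\circ3}$, the Kronecker cube is
$u^{\otimes3}$, the standard basis vectors are $e_a$, and $[N]=\{1,\dots,N\}$.
The least singular value $\sigma_n(M)=\min_{\|z\|=1}\|Mz\|$ satisfies
$|\sigma_n(M)-\sigma_n(M')|\le\|M-M'\|$. A projection $\mathcal P(M)$ onto the
orthogonal group $\On$ is a polar factor: $M=\mathcal P(M)S$ with $S$ symmetric
positive semidefinite. If $M$ is singular, any polar factor may be chosen.

\section{Problem Formulation}

We use the model of \cite{lu}. Node $i\in[N]$ holds $Y_i=D_oX_i$, where
$D_o\in\On$ is unknown and $X_i\in\mathbb R^{n\times p_i}$. Put $p=\sum_ip_i$,
$X=[X_1,\dots,X_N]$, and $Y=D_oX$. The entries of $X$ are independent, and each
is the product of a Bernoulli variable of mean $\theta\in(0,1)$ and an
independent standard Gaussian variable. The aim is to estimate $PD_o\T$, for
some signed permutation matrix $P$, by maximizing $\|AY\|_4^4$ over $A\in\On$.

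\section{$\ell^{4}$-Based Dictionary Learning Algorithms}

\subsection{The Centralized Algorithm}

Starting from $A^{(0)}\in\On$, MSP computes
\[
Z^{(k)}=(A^{(k)}Y)^{\circ3}Y\T,\qquad A^{(k+1)}=\mathcal P(Z^{(k)}).
\]

\subsection{The Decentralized Algorithm}

In DMSP, node $i$ keeps its own $A_i^{(k)}\in\On$ and computes
\[
Z_i^{(k)}=(A_i^{(k)}Y_i)^{\circ3}Y_i\T,\qquad
A_i^{(k+1)}=\mathcal P\Big(\sum_jw_{i,j}^{(k)}Z_j^{(k)}\Big).
\]
Here $(w_{i,j}^{(k)})$ is the product of the column stochastic matrices used in
the consensus rounds of iteration $k$. Under perfect consensus, every node would
obtain
\[
\bar A^{(k+1)}=\mathcal P(\bar Z^{(k)}),\qquad\bar Z^{(k)}=\sum_iZ_i^{(k)}.
\]
As in \cite{lu}, the network enters the analysis only through the distances
between $A_i^{(k+1)}$ and $\bar A^{(k+1)}$.

\section{Convergence Analysis}

Define the deviation from MSP and the consensus error by
\[
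\delta^{(k)}=\max_i\|A_i^{(k)}-A^{(k)}\|,\qquad
\delta_c^{(k)}=\max_i\|A_i^{(k)}-\bar A^{(k)}\|.
\]
Fix $\alpha\in(\theta,1)$. The consensus hypothesis of \cite{lu} at iteration
$k$ is
\begin{equation}
\delta_c^{(k+1)}\in\big[0,\ \alpha\delta^{(k)}-R^{(k)}\big),\qquad
R^{(k)}=\frac{2\|Z^{(k)}-\bar Z^{(k)}\|}
{\sigma_n(Z^{(k)})+\sigma_n(\bar Z^{(k)})},
\tag{H$_k$}
\end{equation}
where $R^{(k)}=\infty$ if the denominator vanishes. The formal statement in
\cite{lu} uses $Z^{(k)}D_o$ and $\bar Z^{(k)}D_o$, which give the same ratio.

\begin{thm}[Informal Version of Theorem~\ref{thm:main}]
If \textup{(H$_k$)} holds for all $k\ge t$, then
$\delta^{(k+1)}<\alpha\delta^{(k)}$ for all $k\ge t$. If the iterates at time
$t$ are near $PD_o\T$ and $p$ is large, then with high probability every
\textup{(H$_k$)} is met by keeping $\delta_c^{(k+1)}$ below a fixed fraction of
$\delta^{(k)}$.
\end{thm}

The first assertion needs no probability. Lemma~\ref{lem:polar} in
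Appendix~\ref{app:lemmas} gives $\|\bar A^{(k+1)}-A^{(k+1)}\|\le R^{(k)}$, so the
triangle inequality yields
\begin{equation}\label{eq:split}
\text{(H$_k$)}\quad\Longrightarrow\quad
\delta^{(k+1)}\le\delta_c^{(k+1)}+R^{(k)}<\alpha\delta^{(k)}.
\end{equation}
This would say nothing if the interval in (H$_k$) were empty. The real task is
therefore to keep $R^{(k)}$ below $\alpha\delta^{(k)}$. We first do this under a
condition on the data alone, and then bound the probability of that condition.

Fix a radius $\epsilon>0$ small enough that
\begin{equation}\label{eq:gamma}
\gamma:=\alpha-\theta-\big[4(1+\alpha)(1-\theta)+\alpha(3-2\theta)\big]\epsilon>0 .
\end{equation}
Let $T_i=\sum_xx^{\otimes3}x\T\in\mathbb R^{n^3\times n}$, where $x$ runs over
the columns of $X_i$. Define
\[
\eta=\frac1{\theta p}\sum_i\|T_i-\E T_i\|,\qquad
\zeta=\Big\|\frac{X^{\circ3}X\T}{3\theta p}-I\Big\|,\qquad
\mathcal E=\Big\{\eta\le\frac\gamma4,\ \zeta\le\frac{\gamma\epsilon}2\Big\}.
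\]
The event $\mathcal E$ involves neither the iterates nor $P$.

\begin{thm}\label{thm:step}
Suppose that $\mathcal E$ occurs and that, for a signed permutation matrix $P$,
\begin{equation}\label{eq:local}
\|A^{(k)}-PD_o\T\|\le\epsilon,\qquad
\max_i\|A_i^{(k)}-PD_o\T\|\le(1+2\alpha)\epsilon,\qquad
\delta^{(k)}\le2\epsilon .
\end{equation}
Then $R^{(k)}\le(\alpha-\gamma/2)\delta^{(k)}$ and
$\|A^{(k+1)}-PD_o\T\|\le\epsilon$.
\end{thm}

Appendix~\ref{app:step} contains the proof. The probability of $\mathcal E$ is
controlled by a variance computation, carried out in Appendix~\ref{app:prob}.

\begin{thm}\label{thm:prob}
We have $\mathbb P(\mathcal E)\ge1-q$, where
\[
q=\frac{n^2}{\theta\gamma^2p}\Big(1680Nn^2+\frac{47}{\epsilon^2}\Big).
\]
\end{thm}

Before combining these results, we record \cite[Theorem~6]{lu} in full. Put
\[
K=2\alpha n(1-\theta)+3\sqrt2(1+\alpha)(1-\theta)+\alpha\theta,\qquad
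C=6\theta(\alpha-\theta-K\epsilon);
\]
this is the constant $C$ of \cite{lu} in factored form. The hypotheses are that
$0\le\epsilon<(\alpha-\theta)/K$, that
\begin{equation}\label{eq:start}
\|A^{(t)}-PD_o\T\|\le\epsilon,\qquad\max_i\|A_i^{(t)}-PD_o\T\|\le\epsilon
\end{equation}
for a signed permutation matrix $P$, that
$\|A^{(t)}D_o\|_4^4\ge n-\frac12(\epsilon-\delta^{(t)})^2$, and that for every
$k\ge t$ one has (H$_k$), $\delta^{(k)}>0$, and
\begin{equation}\label{eq:sample}
\frac p{(\ln p)^4}=\omega\left(
\frac{(\delta^{(k)}+2)^2n^2\theta}{(\delta^{(k)})^2C^2}
+\frac{(\delta^{(k)}+2)n^{5/2}}{\delta^{(k)}C}\right).
\end{equation}
The conclusion is that, with high probability,
\begin{equation}\label{eq:rate}
\delta^{(k+1)}<\alpha\delta^{(k)}\qquad\text{for all }k\ge t.
\end{equation}
The next theorem contains this statement.

\begin{thm}[Convergence of DMSP]\label{thm:main}
Let $\alpha\in(\theta,1)$, let $\epsilon>0$ satisfy \eqref{eq:gamma}, and suppose
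that \eqref{eq:start} holds.
\begin{enumerate}
\item[(a)] If \textup{(H$_k$)} holds for every $k\ge t$, then \eqref{eq:rate}
holds, for every realization of the data.
\item[(b)] On the event $\mathcal E$, which has probability at least $1-q$, the
following is true for all $k\ge t$ simultaneously: if \textup{(H$_j$)} holds for
$t\le j<k$, then the interval in \textup{(H$_k$)} contains
$[0,\gamma\delta^{(k)}/2)$. In particular, on $\mathcal E$, \eqref{eq:rate} holds
whenever $\delta_c^{(k+1)}<\gamma\delta^{(k)}/2$ for all $k\ge t$.
\item[(c)] For every $N$, the hypotheses of \cite[Theorem~6]{lu} imply
$\epsilon>0$, \eqref{eq:gamma}, and $q=o((\ln p)^{-4})$. If
$N=O((\ln p)^4)$, the single instance $k=t$ of \eqref{eq:sample} already gives
$q=o(1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}.

\section{Conclusion}

Near the true dictionary, the cubic part of the expected gradient has a small
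Lipschitz constant, because the rows of an orthogonal matrix lie on a sphere.
The sampling error also has a small Lipschitz constant, because it is a cubic
polynomial with small coefficients. What remains is a linear term of slope
$\theta$, which accounts for the convergence of DMSP at every rate
$\alpha>\theta$. Like the theorem of Lu and Lian, the result is local and is
expressed in terms of consensus accuracy, not the number of communication rounds.

\appendices

\section{Lemmas for the Convergence Analysis}\label{app:lemmas}

\begin{lem}[Li \cite{li95}]\label{lem:polar}
If $U=\mathcal P(M)$ and $V=\mathcal P(M')$, then
\[
\big(\sigma_n(M)+\sigma_n(M')\big)\|U-V\|\le2\|M-M'\|.
\]
\end{lem}

\begin{IEEEproof}
Write $M=US$ with $S$ symmetric and $S\succeq\sigma_n(M)I$. Then
\[
\langle M,U-V\rangle=\operatorname{tr}\big(S(I-U\T V)\big)
=\tfrac12\operatorname{tr}\big(S(U-V)\T(U-V)\big)
\ge\tfrac12\sigma_n(M)\|U-V\|^2 .
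\]
Likewise $\langle M',V-U\rangle\ge\frac12\sigma_n(M')\|U-V\|^2$. Add the two
inequalities and apply Cauchy--Schwarz to $\langle M-M',U-V\rangle$.
\end{IEEEproof}

\begin{lem}\label{lem:cube}
If $U,V\in\On$ and $\|U-I\|+\|V-I\|\le s\le1$, then
$\|U^{\circ3}-V^{\circ3}\|\le2s\|U-V\|$.
\end{lem}

\begin{IEEEproof}
Let $u,v$ be the $a$th rows of $U,V$. They are unit vectors, so $u-v$ is
orthogonal to $u+v$, and
\[
2|u_a-v_a|=|\langle u-v,\,2e_a-u-v\rangle|\le s\|u-v\|.
\]
Hence $|u_a^3-v_a^3|\le\frac32s\|u-v\|$. For $b\ne a$ we have $|u_b|+|v_b|\le s$,
so $|u_b^3-v_b^3|\le s^2|u_b-v_b|$. Sum the squares over all entries and use
$\frac94s^2+s^4\le4s^2$.
\end{IEEEproof}

\begin{lem}\label{lem:affine}
Let $G_i(U)=(UX_i)^{\circ3}X_i\T/(3\theta p)$. For every realization of $X$ and
all $U,V_1,\dots,V_N\in\On$ with $\|U-I\|+\max_i\|V_i-I\|\le s\le1$,
\[
\Big\|\sum_i\big(G_i(U)-G_i(V_i)\big)-\theta\sum_i\frac{p_i}p(U-V_i)\Big\|
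\le\big(2(1-\theta)s+\eta\big)\max_i\|U-V_i\|.
\]
\end{lem}

\begin{IEEEproof}
A column $x$ of $X$ has independent symmetric entries with $\E x_b^2=\theta$ and
$\E x_b^4=3\theta$. For each fixed unit row vector $u$, therefore,
\[
u^{\otimes3}\,\E[x^{\otimes3}x_b]=\E[(ux)^3x_b]
=3\theta u_b^3+3\theta^2u_b(1-u_b^2).
\]
If $u$ is a row of $U$, the corresponding row of $G_i(U)$ is thus
\[
\frac{u^{\otimes3}T_i}{3\theta p}
=\frac{p_i}p\big(\theta u+(1-\theta)u^{\circ3}\big)
+\frac{u^{\otimes3}(T_i-\E T_i)}{3\theta p}.
\]
This identity holds for all unit vectors at once, including those that depend on
$X$. Changing one factor at a time gives
$\|u^{\otimes3}-v^{\otimes3}\|\le3\|u-v\|$ for unit vectors $u,v$. Together with
Lemma~\ref{lem:cube}, this yields
\[
\Big\|G_i(U)-G_i(V_i)-\theta\frac{p_i}p(U-V_i)\Big\|
\le\Big(2(1-\theta)s\frac{p_i}p+\frac{\|T_i-\E T_i\|}{\theta p}\Big)\|U-V_i\|.
\]
Sum over $i$.
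\end{IEEEproof}

\section{Proof of Theorem \ref{thm:step}}\label{app:step}

\begin{IEEEproof}
The map $M\mapsto P\T MD_o$ preserves norms and singular values, respects polar
factors, and sends $PD_o\T$ to $I$. Let $U$ and $U_i$ be the images of $A^{(k)}$
and $A_i^{(k)}$. Since $P\T M^{\circ3}=(P\T M)^{\circ3}$, the images of
$Z^{(k)}/(3\theta p)$ and $\bar Z^{(k)}/(3\theta p)$ are
\[
B=\sum_iG_i(U),\qquad\bar B=\sum_iG_i(U_i).
\]
Set
\[
s=2(1+\alpha)\epsilon,\qquad L=\theta+2(1-\theta)s+\gamma/4,\qquad
\mu=1-(3-2\theta)\epsilon-\zeta.
\]
By \eqref{eq:gamma}, $2(1-\theta)s<1-\theta$. Hence $s<1/2$, $\epsilon<1/4$, and
$\zeta\le\gamma/4$. The definition of $\gamma$ now gives
\begin{equation}\label{eq:margin}
L=\alpha\mu+\alpha\zeta-3\gamma/4\le\alpha\mu-\gamma/2,
\qquad\text{so that }0<L<\mu<1 .
\end{equation}

Apply Lemma~\ref{lem:affine} first with $V_i=U_i$ and then with $V_i=I$. Since
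$\eta\le\gamma/4$ and $\|\sum_iG_i(I)-I\|=\zeta$, we obtain
\[
\|B-\bar B\|\le L\delta^{(k)}\le2\epsilon,\qquad
\|B-\theta U-(1-\theta)I\|\le(L-\theta)\epsilon+\zeta .
\]
As $\|U-I\|\le\epsilon$ and $L<1$, the second bound implies
\[
\|B-I\|\le L\epsilon+\zeta,\qquad\|B-U\|\le2(1-\theta)\epsilon+\zeta .
\]
Thus $\sigma_n(B)\ge1-\|B-U\|\ge\mu+\epsilon$ and
$\sigma_n(\bar B)\ge\sigma_n(B)-2\epsilon\ge\mu-\epsilon$. By \eqref{eq:margin},
\[
R^{(k)}\le L\delta^{(k)}/\mu\le(\alpha-\gamma/2)\delta^{(k)}.
\]
Finally, Lemma~\ref{lem:polar} for the pair $B,I$, together with
\eqref{eq:margin} and $\zeta\le\gamma\epsilon/2$, gives
\[
\|A^{(k+1)}-PD_o\T\|=\|\mathcal P(B)-I\|
\le\frac{L\epsilon+\zeta}\mu\le\alpha\epsilon,
\]
which is at most $\epsilon$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:prob}}\label{app:prob}

\begin{IEEEproof}
By H\"older's inequality, a monomial of degree four in the entries of a column
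$x$ has second moment at most $\E x_1^8=105\theta$. The columns are independent.
Hence each of the $n^4$ entries of $T_i$ has variance at most $105\theta p_i$,
and each of the $n^2$ entries of $X^{\circ3}X\T$ has variance at most
$105\theta p$. Also $\E[X^{\circ3}X\T]=3\theta pI$. Using Cauchy--Schwarz for the
sum over nodes, we get
\[
\E\eta^2\le\frac N{\theta^2p^2}\sum_i\E\|T_i-\E T_i\|^2\le\frac{105Nn^4}{\theta p},
\qquad\E\zeta^2\le\frac{105n^2}{9\theta p}.
\]
Markov's inequality gives
$\mathbb P(\mathcal E^c)\le16\,\E\eta^2/\gamma^2+4\,\E\zeta^2/(\gamma\epsilon)^2\le q$.
\end{IEEEproof}

\emph{Remark} (not used elsewhere). Higher moments give a faster tail.
Independent centered real variables satisfy
$\|\sum_j\xi_j\|_{L^r}^2\le(r-1)\sum_j\|\xi_j\|_{L^r}^2$ for
$r\ge2$~\cite{rio}, and the monomials above have $L^r$-norm at most $(4r)^2$.
With $n,N,\theta,\alpha,\epsilon$ fixed, $\eta$ and $\zeta$ therefore have
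$L^r$-norms $O(r^{5/2}p^{-1/2})$. Markov's inequality with $r$ a small multiple
of $p^{1/5}$ gives $\mathbb P(\mathcal E^c)\le\exp(-\Omega(p^{1/5}))$. This
decays faster in $p$ than the one-step failure bounds in
\cite[Theorems~3 and~4]{lu}.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{IEEEproof}
(a) This is \eqref{eq:split}.

(b) Work on $\mathcal E$. By \eqref{eq:start}, condition \eqref{eq:local} holds
at time $t$. Suppose that it holds at time $j$ and that (H$_j$) holds.
Theorem~\ref{thm:step} gives $\|A^{(j+1)}-PD_o\T\|\le\epsilon$, and
\eqref{eq:split} gives $\delta^{(j+1)}<2\alpha\epsilon$. By the triangle
inequality, \eqref{eq:local} holds at time $j+1$. By induction it holds at time
$k$, and Theorem~\ref{thm:step} yields
$\alpha\delta^{(k)}-R^{(k)}\ge\gamma\delta^{(k)}/2$. In particular, the bounds
$\delta_c^{(k+1)}<\gamma\delta^{(k)}/2$ imply (H$_t$), (H$_{t+1}$), \dots\ in
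turn, and (a) applies. The probability bound is Theorem~\ref{thm:prob}.

(c) Since $\alpha-\theta<\alpha(1-\theta)$, the assumption
$\epsilon<(\alpha-\theta)/K$ gives $0<\delta^{(t)}\le2\epsilon<1/n$. Thus
$\epsilon>0$, and $n\ge2$ because $\mathrm O(1)=\{\pm1\}$. Now $4\le3\sqrt2$ and
$3-2\theta\le2n(1-\theta)+\theta$, so the bracket in \eqref{eq:gamma} is at most
$K$. Hence $\gamma\ge C/(6\theta)>0$.

By (a), $\delta^{(k)}\le2\epsilon$ and $n\delta^{(k)}\le\alpha^{k-t}$ for
$k\ge t$. The nonrandom number $q$ therefore satisfies, for every $k\ge t$,
\[
q\le36\big(1680N\alpha^{2(k-t)}+188\big)\,
\frac{n^2\theta}{p\,(\delta^{(k)})^2C^2}.
\]
By \eqref{eq:sample}, the last fraction is $o((\ln p)^{-4})$. Taking the least
$k\ge t$ with $N\alpha^{2(k-t)}\le1$ gives $q=o((\ln p)^{-4})$. Taking $k=t$
gives $q=o(N/(\ln p)^4)$, which proves the last assertion.
\end{IEEEproof}

\end{document}
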